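\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title[Strong convergence of the proximal and contraction method]{Exact Criteria for Strong Convergence of the Proximal and Contraction Method with Relaxed Inertial and Correction Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

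\begin{abstract}
Nwakpa, Ofem, Okorie, Izuchukwu and Okeke gave a weak convergence theorem for a proximal and contraction method for mixed variational inequalities with data $(\TT,g)$. We determine when their unmodified method converges in norm. For a given monotone Lipschitz operator $\TT$, it does so for every $g$ if and only if $\TT$ satisfies Browder's condition (S). For a given $g$, it does so for every $\TT$ if and only if $g$ has the Kadec--Klee property. For a single problem, norm convergence is stable under small smooth convex perturbations if and only if a Palais--Smale condition holds. On an infinite-dimensional polyhedron, it holds for all affine operators if and only if the polyhedron is an affine subspace. We also show that, on each problem, the method has the same polynomial orders of convergence as the proximal point algorithm, and we correct the parameter range for weak convergence.
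\end{abstract}

\maketitle

\section{Introduction}

Mixed variational inequalities model equilibrium problems with a nonsmooth convex part, such as those of contact mechanics, electrical circuits and markets. Let $\HH$ be a real Hilbert space, let $\TT:\HH\to\HH$, and let $g:\HH\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The problem is to
\begin{equation}\label{MVI}
\text{find }\bar x\in\operatorname{dom}g\text{ such that }\ \ip{\TT\bar x}{u-\bar x}+g(u)-g(\bar x)\ge0\quad\forall u\in\HH .
\end{equation}
We write $\Delta=\Delta(\TT;g)$ for its solution set. A closed convex constraint set $\CC$ is included by adding its indicator function $\iota_\CC$ to $g$. The choice $g=\iota_\CC$ gives the classical variational inequality, and $\TT=0$ gives convex minimization. In general, $\Delta$ is the set of zeros of
\[
A:=\TT+\partial g .
\]

The standard explicit methods for monotone Lipschitz operators include the extragradient method \cite{Kor}, Tseng's method \cite{Tseng} and the projection and contraction method \cite{He}. Dong \textit{et al.} \cite{Dong} added inertia to the last of these, while Kim \cite{Kim} and Maing\'e \cite{Mainge} used correction terms in proximal point methods. Nwakpa \textit{et al.} \cite{N} combined inertia, two correction terms, relaxation and a self-adaptive stepsize in Algorithm \ref{alg} below. Their main result \cite[Theorem 3.8]{N} states, under a condition on the parameters, that the iterates converge weakly to a solution if $\Delta\ne\emptyset$ and $\TT$ is monotone, Lipschitz and sequentially weakly continuous.

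For methods of this kind, norm convergence is usually obtained by changing the algorithm or by assuming strong monotonicity; see \cite{Babu} for a recent instance of the latter. Fixed point and splitting theory offer weaker sufficient conditions, notably demicompactness \cite{Pet}, demiregularity \cite{ABC} and oddness \cite{BBR}. In the other direction, G\"uler \cite{Guler} and Hundal \cite{Hundal} built problems on which the proximal point algorithm and alternating projections converge only weakly. Further examples appear in \cite{BT,BLW}. In these examples all the data are designed for the purpose, so they do not tell us whether a prescribed $\TT$, $g$ or $\CC$ guarantees norm convergence.

We answer this question for the method of \cite{N}. Considering solvable problems, and without assuming weak continuity, we prove the following (Theorems \ref{main} and \ref{rates}).
\begin{itemize}
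\item A monotone Lipschitz operator $\TT$ guarantees norm convergence for all $g$ exactly when it satisfies condition (S).
\item A function $g$ guarantees norm convergence for all such $\TT$ exactly when it has the Kadec--Klee property. For $g=\iota_\CC$, this means that bounded subsets of $\CC$ are relatively compact.
\item If $A$ satisfies the Palais--Smale condition, the convergence is strong. For \emph{every} other problem, adding the gradient of a convex function, with arbitrarily small Lipschitz constant, can make it fail.
\item A polyhedron guarantees norm convergence for all affine monotone $\TT$ exactly when it is finite-dimensional or an affine subspace. Failure already occurs for a compact skew linear operator on a half-space.
\item On each problem, the iterates converge with order $O(n^{-a})$ exactly when the proximal point iterates do.
\end{itemize}
Sufficiency in the first three items follows the classical compactness argument of \cite{Pet,ABC}. The necessity statements and the half-space example are, to our knowledge, new even for the proximal point algorithm. We also describe the iterates when $\Delta=\emptyset$.

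The parameter condition of \cite{N} needs a correction, because it admits values for which the method diverges (Example \ref{rot}). We use instead the inequality known for relaxed inertial proximal algorithms \cite{AC}. Together with its boundary case, it covers all the parameter values for which \cite[Theorem 3.8]{N} is true.

Our proofs compare the method with the proximal point algorithm. The idea of asymptotic equivalence is due to Passty \cite{Passty}; see \cite{Guler} for subdifferentials and \cite{CP} for forward--backward schemes with square-summable steps. Here the steps do not vanish, and the comparison rests on a version with memory of the relative error condition of Solodov and Svaiter \cite{SS}.

Section \ref{pre} collects definitions and known facts. Section \ref{res} contains the method and its analysis, and Section \ref{exs} gives examples.

\section{Preliminaries}\label{pre}

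Let $A$ be maximal monotone, and let $J=(I+A)^{-1}$. The \emph{orbits} $\{J^kx\}$ are the sequences generated by the proximal point algorithm. For $\varepsilon\ge0$ we write $v\in A^\varepsilon y$ if $\ip{v-a}{y-z}\ge-\varepsilon$ whenever $a\in Az$. By maximality, $A^0=A$.

\begin{definition}
\begin{enumerate}
\item[(i)] $A$ satisfies the \emph{Palais--Smale condition} (PS) if every bounded sequence $\{y_k\}$ with $\dist(0,Ay_k)\to0$ has a norm convergent subsequence.
\item[(ii)] $\TT$ satisfies \emph{condition} (S) \cite{Browder} if $x_k\rightharpoonup p$ and $\ip{\TT x_k-\TT p}{x_k-p}\to0$ imply $x_k\to p$.
\item[(iii)] $g$ has the \emph{Kadec--Klee property} if $x_k\rightharpoonup p\in\operatorname{dom}\partial g$ and $g(x_k)\to g(p)$ imply $x_k\to p$.
\item[(iv)] A \emph{polyhedron} is a nonempty intersection of a closed affine subspace with finitely many closed half-spaces.
\end{enumerate}
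\end{definition}

\begin{lemma}\label{known}
The following facts are known.
\begin{enumerate}
\item[(a)] \cite{BC} Both $J$ and $I-J$ are firmly nonexpansive, and $\operatorname{Fix}J=A^{-1}0$ is closed and convex. If $x_k\rightharpoonup p$ and $x_k-Jx_k\to0$, then $Jp=p$.
\item[(b)] \cite{BBR} If $J$ is odd, every orbit of $J$ converges in norm.
\item[(c)] \cite{BR,BBR} The closure of the range of $A$ has a unique element $v$ of least norm, and $J^kx-J^{k+1}x\to v$ for every $x$.
\item[(d)] (Baillon--Haddad; see \cite{BC}) If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(x)-\nabla f(y)\|^2\le L\ip{\nabla f(x)-\nabla f(y)}{x-y}$.
\item[(e)] (Opial; see \cite{BC}) Let $Z\neq\emptyset$ contain all weak cluster points of $\{x_n\}$, and let $\lim\|x_n-p\|$ exist for each $p\in Z$. Then $\{x_n\}$ converges weakly to a point of $Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{resid}
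If $v\in A^\varepsilon y$, then $\|x-Jx\|^2\le\|x-y\|^2+\|v\|^2+2\varepsilon$ for all $x$. Consequently, (PS) holds if and only if every bounded sequence with $x_k-Jx_k\to0$ has a norm convergent subsequence.
\end{lemma}

\begin{proof}
Put $a=x-Jx\in A(Jx)$. From $\ip{v-a}{y-x+a}\ge-\varepsilon$ we get
\[
\|a\|^2\le\varepsilon+\ip{v}{y-x}+\ip{a}{v-(y-x)}
\le\varepsilon+\tfrac12\big(\|a\|^2+\|v\|^2+\|y-x\|^2\big).
\]
In particular $\|y-Jy\|\le\dist(0,Ay)$. Since also $\dist(0,A(Jx))\le\|x-Jx\|$, the equivalence follows.
\end{proof}

The next lemma is a discrete form of the iteration lemma used with Widman's hole-filling technique in elliptic regularity theory.

\begin{lemma}\label{hole}
Let $\vartheta\in(0,1)$, $c>0$, $D\ge0$ and $\psi_0\ge\dots\ge\psi_N\ge0$. If $\psi_j\le\vartheta\psi_i+D(j-i)^{-c}$ for $0\le i<j\le N$, then $\psi_j\le C(\psi_0+D)j^{-c}$ for $1\le j\le N$, where $C$ depends only on $\vartheta$ and $c$.
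\end{lemma}

\begin{proof}
Choose $\omega\in(0,1)$ with $\vartheta\omega^{-c}<1$. Put $j_0=2/(1-\omega)$ and $M=\max_jj^c\psi_j$. For $j<j_0$ we have $j^c\psi_j\le j_0^c\psi_0$. For $j\ge j_0$, the index $i=\lceil\omega j\rceil$ satisfies $j-i\ge j/j_0$, so $j^c\psi_j\le\vartheta\omega^{-c}M+j_0^cD$. Hence $(1-\vartheta\omega^{-c})M\le j_0^c(\psi_0+D)$.
\end{proof}

\section{Main Results}\label{res}

We first state the hypotheses on the data and on the parameters.

\begin{assup}\label{data}
\begin{enumerate}
\item[(B$_1$)] $g$ is proper, convex and lower semicontinuous.
\item[(B$_2$)] $\TT$ is $\beta$-Lipschitz on $\HH$ for some $\beta>0$.
\item[(B$_3$)] $A=\TT+\partial g$ is monotone.
\end{enumerate}
\end{assup}

\begin{assup}\label{par}
The parameters satisfy $\alpha,\delta\in[0,1)$, $\theta\in(0,1]$, $\gamma\in(0,2)$ and
\[
\rho:=(1-\delta)\theta\gamma<\rho_*:=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.
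\]
\end{assup}

\begin{algo}[{\cite[Algorithm 3.3]{N}}]\label{alg}\

\noindent\textbf{STEP 1:} Choose $\lambda_0>0$, $\mu\in(0,1)$ and $x_0,x_{-1},w_{-1},w_{-2}\in\HH$. Set $n=0$.

\noindent\textbf{STEP 2:} Compute
\begin{align*}
w_n&=x_n+\alpha(x_n-x_{n-1})+\delta(1+\alpha)(w_{n-1}-x_n)-\alpha\delta(w_{n-2}-x_{n-1}),\\
y_n&=\prox_{\lambda_ng}(w_n-\lambda_n\TT w_n),\\
d_n&=w_n-y_n-\lambda_n(\TT w_n-\TT y_n),
\end{align*}
and $\tau_n=\ip{w_n-y_n}{d_n}/\|d_n\|^2$, with $\tau_n=1$ if $d_n=0$.

\noindent\textbf{STEP 3:} Put $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|\TT w_n-\TT y_n\|\}$ if $\TT w_n\ne\TT y_n$, and $\lambda_{n+1}=\lambda_n$ otherwise.

\noindent\textbf{STEP 4:} Put $x_{n+1}=w_n-\theta\gamma\tau_nd_n$, increase $n$ by one and return to STEP 2.
\end{algo}

The value of $\tau_n$ when $d_n=0$ does not affect the iterates. A run \emph{starts at rest at $x$} if all four starting points equal $x$. The algorithm is \emph{strongly convergent for $(\TT,g)$} if $\{x_n\}$ converges in norm for all starting points.

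\begin{remark}
Under Assumptions \ref{data}, $A$ is maximal monotone. Indeed, for $0<c<1/\beta$ the map $y\mapsto\prox_{cg}(x-c\TT y)$ is a contraction, so $I+cA$ is onto and Minty's theorem applies. Condition (B$_3$) is weaker than monotonicity of $\TT$. It covers \cite[Example 2.4]{N}, where $\TT u=4-u$ and $g(u)=u^2+\iota_{[3,5]}(u)$.
\end{remark}

\begin{definition}\label{adm}
Let $\sigma\in(0,1)$ and $K\ge1$. A sequence $(q_n,b_n,h_n)_{n\ge0}$ in $\HH\times[0,\infty)^2$ is \emph{admissible} if each index is assigned one of the following two types, and at most $K$ indices are exceptional.
\begin{itemize}
\item \emph{Regular:} $1/K\le h_n\le K$, and there are $y_n\in\HH$, $\varepsilon_n\ge0$ and $v_n\in A^{\varepsilon_n}y_n$ such that $q_{n+1}=q_n-h_nv_n$ and
\begin{equation}\label{reg}
\|q_{n+1}-y_n\|^2+2h_n\varepsilon_n+b_{n+1}\le\sigma r_n^2,\qquad r_n^2:=\|q_n-y_n\|^2+b_n .
\end{equation}
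\item \emph{Exceptional:} $h_n=0$ and
\begin{equation}\label{exc}
\|q_{n+1}-q_n\|^2+b_{n+1}\le Kr_n^2,\qquad r_n^2:=\|q_n-Jq_n\|^2+b_n .
\end{equation}
\end{itemize}
We put $t_n=\sum_{i<n}h_i$, so that $(n-K)/K\le t_n\le Kn$.
\end{definition}

Tails of admissible sequences are admissible. Every orbit of $J$ is admissible with all indices regular, $h_n=1$, $b_n=\varepsilon_n=0$ and $y_n=q_{n+1}$. If $n$ is regular and $x$ lies on the segment $[q_n,q_{n+1}]$, then \eqref{reg} and Lemma \ref{resid} give
\begin{equation}\label{seg}
\|x-y_n\|\le r_n,\qquad\|v_n\|\le2Kr_n,\qquad2\varepsilon_n\le Kr_n^2,\qquad\|x-Jx\|^2\le6K^2r_n^2 .
\end{equation}
Below, $C$ denotes positive constants that depend only on $\sigma$ and $K$ or, for Algorithm \ref{alg}, only on its parameters and $\beta$.

\begin{lemma}\label{isadm}
Let Assumptions \ref{data} and \ref{par} hold. There are $\sigma$ and $K$, independent of the starting points, such that each run of Algorithm \ref{alg} has an associated admissible sequence with
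\[
\|x_n-q_n\|^2\le Cb_n,\qquad\|w_n-y_n\|\le Cr_n .
\]
If the run starts at rest at $x$, then $q_0=x$ and $b_0=0$.
\end{lemma}

\begin{proof}
Put $u_n=\tau_nd_n$. Then $\ip{u_n}{w_n-y_n}=\|u_n\|^2$, so $\|u_n\|\le\|w_n-y_n\|$. As in \cite{N}, let $s_n=x_n+\delta(w_{n-1}-x_n)$ for $n\ge-1$. For $n\ge0$,
\begin{equation}\label{srec}
w_n=s_n+\alpha(s_n-s_{n-1}),\qquad s_{n+1}=w_n-\rho u_n,\qquad x_{n+1}-s_{n+1}=-\delta\theta\gamma u_n .
\end{equation}
Define
\[
\kappa=\frac{\rho}{1-\alpha},\qquad\eta=2\kappa\Big(1-\frac\rho{\rho_*}\Big)>0,\qquad
\zeta_n=\frac{\alpha(s_{n-1}-s_n)}{1-\alpha},\qquad q_n=s_n-\zeta_n .
\]
Then \eqref{srec} gives
\begin{equation}\label{qrec}
w_n=q_n+\alpha\zeta_n,\qquad q_{n+1}=q_n-\kappa u_n,\qquad\zeta_{n+1}=\alpha(\zeta_n+\kappa u_n).
\end{equation}
It follows that
\begin{align*}
\|q_n-y_n\|^2-\|q_{n+1}-y_n\|^2&=(2\kappa-\kappa^2)\|u_n\|^2-2\alpha\kappa\ip{u_n}{\zeta_n},\\
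\|\zeta_n\|^2-\|\zeta_{n+1}\|^2&=(1-\alpha^2)\|\zeta_n\|^2-2\alpha^2\kappa\ip{u_n}{\zeta_n}-\alpha^2\kappa^2\|u_n\|^2 .
\end{align*}
We add these and complete the square, noting that $\eta=2\kappa-\kappa^2-2\alpha^2\kappa^2/(1-\alpha)$:
\begin{multline}\label{energy}
\|q_n-y_n\|^2+\|\zeta_n\|^2-\|q_{n+1}-y_n\|^2-\|\zeta_{n+1}\|^2\\
=\eta\|u_n\|^2+\frac{1+\alpha}{1-\alpha}\|\zeta_{n+1}-\zeta_n\|^2 .
\end{multline}
Set $b_n=\|\zeta_n\|^2+\frac\eta8\|x_n-s_n\|^2$. The bound on $\|x_n-q_n\|$ and the claim about starting at rest are then immediate.

Let $\bar\mu=(1+\mu)/2$. Call $n$ regular if $\lambda_n\|\TT w_n-\TT y_n\|\le\bar\mu\|w_n-y_n\|$, and exceptional otherwise. The stepsizes are nonincreasing and at least $\min\{\lambda_0,\mu/\beta\}$. At an exceptional index, $\lambda_{n+1}\le(\mu/\bar\mu)\lambda_n$. Thus there are at most $C$ exceptional indices.

Let $n$ be regular. Then $\ip{w_n-y_n}{d_n}\ge(1-\bar\mu)\|w_n-y_n\|^2$ and $(1-\bar\mu)\|w_n-y_n\|\le\|d_n\|\le2\|w_n-y_n\|$. Therefore
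\begin{equation}\label{tau}
\frac{1-\bar\mu}4\le\tau_n\le\frac1{1-\bar\mu},\qquad\|w_n-y_n\|\le\frac{2\|u_n\|}{1-\bar\mu}.
\end{equation}
By the definition of $y_n$, $v_n:=d_n/\lambda_n\in Ay_n$. Take $\varepsilon_n=0$ and $h_n=\kappa\tau_n\lambda_n$. Then $1/C\le h_n\le C$ and $q_{n+1}=q_n-h_nv_n$. Since $\delta\theta\gamma<2$, \eqref{srec} and \eqref{energy} yield
\[
r_n^2-\|q_{n+1}-y_n\|^2-b_{n+1}\ge\frac\eta2\|u_n\|^2+\|\zeta_{n+1}-\zeta_n\|^2+\frac\eta8\|x_n-s_n\|^2 .
\]
The right side is at least $r_n^2/C$. This follows from \eqref{tau}, from $\|q_n-y_n\|\le\|w_n-y_n\|+\|\zeta_n\|$, and from $(1-\alpha)\zeta_n=\alpha\kappa u_n-(\zeta_{n+1}-\zeta_n)$. Hence \eqref{reg} holds. Also $\|w_n-y_n\|\le2r_n$.

Let $n$ be exceptional, and put $h_n=0$. For $p=Jw_n$ we have $w_n-p\in Ap$, that is, $p=\prox_{\lambda_ng}(p-\lambda_n\TT p+\lambda_n(w_n-p))$. The proximal map and $I-J$ are nonexpansive, so
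\[
\|u_n\|\le\|w_n-y_n\|\le(2+\lambda_0\beta+\lambda_0)\|w_n-Jw_n\|\le C(\|q_n-Jq_n\|+\|\zeta_n\|)\le Cr_n .
\]
Now \eqref{srec} and \eqref{qrec} give \eqref{exc} for a large enough $K$.
\end{proof}

The next estimate compares two sequences at equal times. Its constant does not grow with the length of the time interval.

\begin{lemma}\label{comp}
Let $(q_n,b_n,h_n)$ and $(\tilde q_k,\tilde b_k,\tilde h_k)$ be admissible, one of them being an orbit of $J$. Suppose that the indices $0,\dots,k$ of the second sequence are regular and that $\tilde t_k\le t_n\le\tilde t_{k+1}$. Then
\[
\|q_n-\tilde q_k\|^2+b_n+\sum_{i<n}r_i^2\le C\Big(\|q_0-\tilde q_0\|^2+b_0+\sum_{j\le k}\tilde r_j^2\Big).
\]
\end{lemma}

\begin{proof}
Put $E=\sum_{j\le k}\tilde r_j^2$. Let $U$ be the piecewise affine curve on $[0,\tilde t_{k+1}]$ with $U(\tilde t_j)=\tilde q_j$. Let $\tilde y,\tilde v,\tilde\varepsilon,\tilde r$ be the step functions equal to $\tilde y_j,\tilde v_j,\tilde\varepsilon_j,\tilde r_j$ on $[\tilde t_j,\tilde t_{j+1})$. Set $X_i=\|q_i-U(t_i)\|^2+b_i$ for $i\le n$.

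Let $i<n$ be regular, and put $Q(t)=q_i-(t-t_i)v_i$ on $[t_i,t_{i+1}]$. One of $\varepsilon_i,\tilde\varepsilon$ is zero, so $\ip{v_i-\tilde v}{y_i-\tilde y}\ge-\varepsilon_i-\tilde\varepsilon$. By \eqref{seg}, at all but finitely many $t$,
\begin{align*}
\frac d{dt}\|Q-U\|^2&=-2\ip{v_i-\tilde v}{y_i-\tilde y}-2\ip{v_i-\tilde v}{Q-y_i}+2\ip{v_i-\tilde v}{U-\tilde y}\\
&\le2\varepsilon_i+\frac d{dt}\|Q-y_i\|^2+C(r_i\tilde r+\tilde r^2).
\end{align*}
By \eqref{reg}, the integral of the first two terms is at most $b_i-b_{i+1}-(1-\sigma)r_i^2$. Young's inequality and $h_i\le K$ then give
\begin{equation}\label{step}
X_{i+1}+\frac{1-\sigma}2r_i^2\le X_i+C\int_{t_i}^{t_{i+1}}\tilde r^2\,dt .
\end{equation}

Let $i<n$ be exceptional, so that $t_{i+1}=t_i$. Nonexpansiveness of $I-J$ and \eqref{seg}, applied at $U(t_i)$, give $r_i^2\le2X_i+12K^2E$. By \eqref{exc}, $X_{i+1}\le2X_i+2Kr_i^2$. Hence $X_{i+1}+r_i^2\le C(X_i+E)$.

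The last estimate is needed at most $K$ times. In between we sum \eqref{step} and use $\int_0^{t_n}\tilde r^2\,dt\le KE$. We obtain $X_n+\sum_{i<n}r_i^2\le C(X_0+E)$. Finally, $\|U(t_n)-\tilde q_k\|\le2\tilde r_k$.
\end{proof}

\begin{lemma}\label{cons}
Every admissible sequence has the following properties.
\begin{enumerate}
\item[(a)] With $k=\lfloor t_n\rfloor$,
\begin{equation}\label{I}
\|q_n-J^kq_0\|^2+b_n+\sum_{i<n}r_i^2\le C\Big(b_0+\sum_{j\le k}\|J^{j+1}q_0-J^jq_0\|^2\Big).
\end{equation}
\item[(b)] If $m<n$, the indices $m,\dots,n-1$ are regular, and $\ell=\lfloor t_n-t_m\rfloor$, then
\begin{equation}\label{II}
\|q_n-J^\ell q_m\|^2+b_n\le C\sum_{j=m}^{n-1}r_j^2 .
\end{equation}
\item[(c)] Let $\Delta\ne\emptyset$ and $\Phi_n=\dist(q_n,\Delta)^2+b_n$. Then $\sum r_n^2<\infty$, $b_n\to0$, $q_n-Jq_n\to0$, and $q_n\rightharpoonup\bar q\in\Delta$. Moreover,
\begin{gather}
\Phi_n+\|q_m-\bar q\|^2\le C\Phi_m\qquad(m\le n),\label{stab}\\
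\Phi_{n+1}+(1-\sigma)r_n^2\le\Phi_n\qquad(n\text{ regular}).\label{fejer}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{comp} with $\tilde q_j=J^jq_0$.

(b) Choose $k\in\{m,\dots,n-1\}$ with $t_k\le t_m+\ell\le t_{k+1}$. Apply Lemma \ref{comp} with the orbit of $q_m$ as first sequence and the tail starting at $m$ as second. This gives $\|J^\ell q_m-q_k\|^2\le C\sum_{j=m}^kr_j^2$. Since $t_n-t_{k+1}<1$, we have $n-k\le K+1$. It remains to use $\|q_{j+1}-q_j\|\le2r_j$ and $b_n\le r_{n-1}^2$.

(c) Let $p\in\Delta$. Comparing the tail starting at $m$ with the constant orbit $p$, we get
\begin{equation}\label{III}
\|q_n-p\|^2+b_n+\sum_{m\le i<n}r_i^2\le C(\|q_m-p\|^2+b_m).
\end{equation}
Thus $\sum r_n^2<\infty$, $b_n\to0$ and, by \eqref{seg}, $q_n-Jq_n\to0$. For regular $n$, the inequality $\ip{v_n}{y_n-p}\ge-\varepsilon_n$ gives
\begin{equation}\label{basic}
\|q_{n+1}-p\|^2-\|q_n-p\|^2\le\|q_{n+1}-y_n\|^2-\|q_n-y_n\|^2+2h_n\varepsilon_n .
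\end{equation}
The right side is at most $b_n-b_{n+1}-(1-\sigma)r_n^2$. This proves \eqref{fejer} and shows that $\lim\|q_n-p\|$ exists. Lemma \ref{known}(a),(e) gives weak convergence. For \eqref{stab}, let $p$ in \eqref{III} be the projection of $q_m$ onto $\Delta$, and use $\|\bar q-p\|\le\liminf\|q_n-p\|$.
\end{proof}

\begin{lemma}\label{transfer}
Let Assumptions \ref{data} and \ref{par} hold, and let $\Delta\ne\emptyset$. If all orbits of $J$ converge in norm, so do all runs of Algorithm \ref{alg}. If all runs that start at rest converge in norm, so do all orbits of $J$.
\end{lemma}

\begin{proof}
By \eqref{stab}, an admissible sequence converges in norm if and only if its distance to $\Delta$ tends to zero. By Lemmas \ref{isadm} and \ref{cons}(c), $x_n-q_n\to0$.

Suppose that all orbits converge. For $m$ beyond the last exceptional index, \eqref{II} gives $\limsup_n\dist(q_n,\Delta)^2\le C\sum_{j\ge m}r_j^2$. Now let $m\to\infty$.

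For the second claim, let $p_j=J^jx$ and start the algorithm at rest at $p_i$. The sequence $\dist(p_j,\Delta)$ is nonincreasing, and \eqref{I} gives
\[
\lim_j\dist(p_j,\Delta)^2\le C\sum_{j\ge i}\|p_{j+1}-p_j\|^2 .
\]
The series converges by Lemma \ref{cons}(c), and $C$ is independent of $i$. Let $i\to\infty$.
\end{proof}

We come to the two constructions behind the necessity statements. Both use a chain of quarter circles joining the vectors of an orthonormal sequence, an idea taken from Hundal \cite{Hundal}. In the first, the chain has to be placed among the approximate zeros of a given operator.

\begin{lemma}\label{perturb}
Let $A$ be a maximal monotone operator that fails (PS), and let $L>0$. There are $p\in A^{-1}0$ and a convex function $f:\HH\to\mathbb R$ such that $\nabla f$ is $L$-Lipschitz, $\nabla f(p)=0$, and some orbit of $J_f=(I+A+\nabla f)^{-1}$ does not converge in norm.
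\end{lemma}

\begin{proof}
We may assume $L\le1$. Put $R=I-J$. By Lemmas \ref{resid} and \ref{known}(a), there is a sequence $x_n\rightharpoonup p\in A^{-1}0$ with $Rx_n\to0$ and $\lim\|x_n-p\|>0$. Replacing $A$ by $x\mapsto c^{-1}A(p+cx)$, with $c>0$, conjugates the resolvents, and the same change preserves the Lipschitz constant of a gradient. So we may assume $p=0$ and $\|x_n\|\to2$.

\emph{Step 1: a polygonal path.} Let $\{e_k\}_{k\ge0}$ be an orthonormal sequence, to be chosen in Step 3. Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^{k+3}$ equal arcs. List all the division points in order as $c_0=e_0,c_1,\dots$, and let $\varphi_j$ be the angle between $c_j$ and $c_{j+1}$. Since $\sum\varphi_j^2=\pi^2/16<1$, the numbers $\varrho_j=\prod_{i<j}\cos\varphi_i$ lie in $[1/2,1]$. Put $z_j=\varrho_jc_j$.

If $c_{j+1}=\cos t\,e_k+\sin t\,e_{k+1}$ with $0<t\le\pi/2$, define the unit vector $\nu_j=\sin t\,e_k-\cos t\,e_{k+1}$. Then $c_j=\cos\varphi_j\,c_{j+1}+\sin\varphi_j\,\nu_j$, and
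\begin{equation}\label{normals}
z_j-z_{j+1}=\varrho_j\sin\varphi_j\,\nu_j,\qquad\ip{\nu_j}{z_{j+1}}=0,\qquad\ip{\nu_j}{z_i}\le0\quad(i>j).
\end{equation}
To check the inequality, note that $\ip{\nu_j}{c_i}=\sin(t-t')$ if $c_i$ has angle $t'\ge t$ on the same quarter circle. On later quarter circles, $\ip{c_i}{e_k}=0$ and $\ip{c_i}{e_{k+1}}\ge0$.

\emph{Step 2: weights and times.} Let $\epsilon_j=2^{-j-5}$ and $\omega_0=L/2$. Given $\omega_j$, choose an integer $N_j\ge1$ with $(1+\omega_j)^{-N_j}\le\epsilon_j$, and put $\omega_{j+1}=\frac12\min\{\omega_j,\epsilon_j/N_j\}$. Then
\[
\sum_j\omega_j\le L,\qquad\sum_{l>j}\omega_l\le\epsilon_j/N_j .
\]
None of these numbers depends on $\{e_k\}$.

\emph{Step 3: the orthonormal sequence.} We choose $\{e_k\}$ so that
\begin{equation}\label{flat}
\|Rz\|\le\epsilon_j/N_j\qquad\text{for all $j$ and all }z\in[z_j,z_{j+1}].
\end{equation}
The finitely many segments belonging to the $k$th quarter circle lie in the triangle with vertices $0$, $2e_k$, $2e_{k+1}$. Call these vertices $p_1,p_2,p_3$, suppose that $\|Rp_i\|\le\chi$ for each $i$, and let $z=\sum m_ip_i$ be a convex combination. Since $R$ is firmly nonexpansive,
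\[
\sum m_i\|Rz-Rp_i\|^2\le\sum m_i\ip{Rz-Rp_i}{z-p_i}=-\sum m_i\ip{Rp_i}{z-p_i}\le4\chi .
\]
Thus $\|Rz\|\le\chi+2\sqrt\chi$. Hence there are numbers $\chi_k>0$, determined by Step 2, such that \eqref{flat} holds whenever $\|R(2e_k)\|\le\chi_k$ for all $k$.

Suppose that $e_0,\dots,e_{k-1}$ have been chosen, and let $P$ be the projection onto their orthogonal complement. Since $x_n\rightharpoonup0$, we have $Px_n-x_n\to0$, and so $2Px_n/\|Px_n\|-x_n\to0$. As $R$ is nonexpansive and $Rx_n\to0$, we can take $e_k=Px_n/\|Px_n\|$ with $n$ large.

\emph{Step 4: the function and the orbit.} With $t_+=\max\{t,0\}$, define
\[
f(x)=\frac12\sum_l\omega_l\big(\ip{\nu_l}{x}_+\big)^2,\qquad\text{so that}\qquad\nabla f(x)=\sum_l\omega_l\ip{\nu_l}{x}_+\nu_l .
\]
Then $f$ is convex, $\nabla f$ is $L$-Lipschitz and $\nabla f(0)=0$. The operator $A+\nabla f$ is maximal monotone, and $Jz=J_f(z+\nabla f(Jz))$ for every $z$.

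Let $z_{j,i}=z_{j+1}+(1+\omega_j)^{-i}(z_j-z_{j+1})$, and consider $z=z_{j,i}$ with $i\ge1$. By \eqref{normals}, the terms of $\nabla f(z)$ with $l<j$ vanish, and the term with $l=j$ equals $z_{j,i-1}-z$. The remaining terms have total norm at most $\epsilon_j/N_j$, because $\|z\|\le1$. By \eqref{flat} and $L\le1$,
\[
\|J_fz_{j,i-1}-z\|\le\|z_{j,i-1}-z-\nabla f(Jz)\|+\|Jz-z\|\le3\epsilon_j/N_j .
\]
Since $J_f$ is nonexpansive and $\|z_{j,N_j}-z_{j+1}\|\le\epsilon_j$, it follows that $\|J_f^{N_j}z_j-z_{j+1}\|\le4\epsilon_j$. Consequently,
\[
\|J_f^{N_0+\dots+N_{j-1}}z_0-z_j\|\le4\sum_l\epsilon_l=\frac14\qquad\text{for all }j .
\]
The points $z_j$ include a multiple of each $e_k$ of norm at least $1/2$. These multiples are at mutual distance at least $1/\sqrt2>1/2$. So the orbit of $z_0$ is not a Cauchy sequence.
\end{proof}

\begin{lemma}\label{poly}
Let $\CC$ be an infinite-dimensional polyhedron that is not an affine subspace. There are $p\in\CC$ and a compact skew-adjoint linear operator $S$ such that, for $\TT x=-S(x-p)$ and $g=\iota_\CC$, we have $p\in\Delta$ and some orbit of $J$ does not converge in norm.
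\end{lemma}

\begin{proof}
Describe $\CC$ by finitely many inequalities in a closed affine subspace $V$. Absorb into $V$ those that are equalities on all of $\CC$, and delete redundant ones successively. At least one inequality remains. By averaging, some point of $\CC$ satisfies all the remaining ones strictly. By irredundancy, some point of $V$ violates only the first. Between these two points lies a point $p\in\CC$ at which only the first is active.

After a translation and a dilation, we may therefore assume that $p=0$ and that, for some unit vector $e_0\in V$,
\[
\{x\in V:\ip{e_0}{x}\ge0,\ \|x\|\le3\}\subset\CC\subset\{x\in V:\ip{e_0}{x}\ge0\}.
\]
Extend $e_0$ to an orthonormal sequence $\{e_k\}$ in $V$. Put $N_k=2^{k^2+1}$ and $a_k=\pi/(2N_k)$, so that $a_{k+1}/a_k=2^{-2k-1}$. Define
\begin{equation}\label{jacobi}
Se_0=a_0e_1,\qquad Se_k=a_ke_{k+1}-a_{k-1}e_{k-1}\quad(k\ge1),
\end{equation}
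and let $S$ vanish on the orthogonal complement of the sequence. Then $S$ is compact and skew-adjoint. We have $A=-S+N_\CC$, where $N_\CC=\partial\iota_\CC$ is the normal cone, and $0\in A0$.

Let $\hat e_0=e_0$, $\hat e_1=e_1$ and $\hat e_k=e_k+(a_{k-1}/a_{k-2})\hat e_{k-2}$ for $k\ge2$. Induction gives $\|\hat e_k\|\le2$, $\|\hat e_k-e_k\|\le2^{4-2k}$ and
\[
S\hat e_k=a_ke_{k+1}-c_ke_0,
\]
where $c_0=0$, $c_1=a_0$ and $c_k=(a_{k-1}/a_{k-2})c_{k-2}$. For even $k$ we have $c_k=0$ and $\ip{e_0}{\hat e_k}>0$. For odd $k$ we have $c_k>0$ and $\ip{e_0}{\hat e_k}=0$.

Fix $k$, and let $P(t)=\cos t\,\hat e_k+\sin t\,e_{k+1}$ for $0\le t\le\pi/2$. For either parity of $k$, we have $P(t)\in\CC$ and $-c_k\cos t\,e_0\in N_\CC(P(t))$. Therefore $A(P(t))$ contains
\[
G(t):=-SP(t)-c_k\cos t\,e_0=-a_kP'(t)+\sin t\,\big(a_k(e_k-\hat e_k)-a_{k+1}e_{k+2}\big),
\]
and so $P(t)=J(P(t)+G(t))$. Since $\|P''\|\le3$, Taylor's formula gives, for $a_k\le t\le\pi/2$,
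\begin{align*}
\|JP(t-a_k)-P(t)\|&\le\|P(t-a_k)-P(t)-G(t)\|\\
&\le2a_k^2+a_k\|\hat e_k-e_k\|+a_{k+1}.
\end{align*}
We apply this at $t=a_k,2a_k,\dots,N_ka_k=\pi/2$ and use nonexpansiveness:
\[
\|J^{N_k}e_k-e_{k+1}\|\le\|\hat e_k-e_k\|+\frac\pi2\Big(2a_k+\|\hat e_k-e_k\|+\frac{a_{k+1}}{a_k}\Big)=O(4^{-k}).
\]
For large $m$, the orbit of $e_m$ thus passes within $1/2$ of every $e_k$ with $k\ge m$. These vectors are at mutual distance $\sqrt2$, so the orbit is not a Cauchy sequence.
\end{proof}

\begin{theorem}\label{main}
Fix parameters satisfying Assumptions \ref{par}, and consider only pairs $(\TT,g)$ that satisfy Assumptions \ref{data} and have a solution.
\begin{enumerate}
\item[(a)] The sequence $\{x_n\}$ generated by Algorithm \ref{alg} converges weakly to a point of $\Delta(\TT;g)$.
\item[(b)] If $\TT+\partial g$ satisfies (PS), the algorithm is strongly convergent for $(\TT,g)$. It is then also strongly convergent for $(\TT+\nabla f,g)$ whenever $f$ is convex and $\nabla f$ is Lipschitz and vanishes at some point of $\Delta(\TT;g)$. If (PS) fails, then for every $L>0$ there is such an $f$, with $L$-Lipschitz gradient, for which the algorithm is not strongly convergent for $(\TT+\nabla f,g)$.
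\item[(c)] Let $\TT$ be monotone and Lipschitz. The algorithm is strongly convergent for $(\TT,g)$ for every $g$ if and only if $\TT$ satisfies condition (S).
\item[(d)] Let $g$ be given. The algorithm is strongly convergent for $(\TT,g)$ for every monotone Lipschitz $\TT$ if and only if $g$ has the Kadec--Klee property. For $g=\iota_\CC$, this holds if and only if all bounded subsets of $\CC$ are relatively compact.
\item[(e)] Let $\CC$ be a polyhedron. The algorithm is strongly convergent for $(\TT,\iota_\CC)$ for every continuous affine monotone $\TT$ if and only if $\CC$ is finite-dimensional or an affine subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This follows from Lemmas \ref{isadm} and \ref{cons}(c).

(b) Assume (PS). The sequence $\{q_n\}$ converges weakly and $q_n-Jq_n\to0$. By Lemma \ref{resid}, each of its subsequences has a norm convergent subsequence. Hence $\{q_n\}$ and $\{x_n\}$ converge in norm.

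Next, let $\nabla f$ be $L$-Lipschitz and vanish at $p\in\Delta$. It suffices to show that $A+\nabla f$ satisfies (PS). Let $\{y_k\}$ be bounded, $a_k\in Ay_k$ and $a_k+\nabla f(y_k)\to0$. Since $\ip{a_k}{y_k-p}\ge0$, Lemma \ref{known}(d) gives
\[
\|\nabla f(y_k)\|^2\le L\ip{a_k+\nabla f(y_k)}{y_k-p}\to0 .
\]
Thus $a_k\to0$, and $\{y_k\}$ has a convergent subsequence. If (PS) fails, apply Lemma \ref{perturb}, and then Lemma \ref{transfer} to $(\TT+\nabla f,g)$.

\emph{Sufficiency in} (c) \emph{and} (d). We verify (PS). Let $\{y_k\}$ be bounded, $\xi_k\in\partial g(y_k)$ and $\TT y_k+\xi_k\to0$. Along a subsequence, $y_k\rightharpoonup p\in\Delta$. With $\xi=-\TT p\in\partial g(p)$,
\[
\ip{\TT y_k-\TT p}{y_k-p}+\ip{\xi_k-\xi}{y_k-p}=\ip{\TT y_k+\xi_k}{y_k-p}\to0 .
\]
Both terms on the left are nonnegative, so both tend to zero. Moreover,
\[
0\le g(y_k)-g(p)-\ip{\xi}{y_k-p}\le\ip{\xi_k-\xi}{y_k-p},
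\]
so $g(y_k)\to g(p)$. Either hypothesis now gives $y_k\to p$.

\emph{Necessity in} (c). If (S) fails, then after a translation there is a sequence $z_k\rightharpoonup0$ with $\inf\|z_k\|>0$ and $\ip{Fz_k}{z_k}\to0$, where $F=\TT-\TT0$. For $u\in\HH$ and $t>0$, the inequality $\ip{Fz_k-F(tu)}{z_k-tu}\ge0$ gives
\[
\limsup_k\ip{Fz_k}{u}\le\ip{F(tu)}{u}\le\beta t\|u\|^2 .
\]
Letting $t\to0$ and using both $u$ and $-u$, we find that $Fz_k\rightharpoonup0$. We can therefore select inductively a subsequence such that
\[
|\ip{Fz_k}{z_j}|\le1/\max\{j,k\}\qquad\text{for all }j,k\ge1 .
\]
Let $\CC$ be its closed convex hull, which contains $0$. Then $|\ip{Fz_k}{u}|\le1/k$ for all $u\in\CC$. Put $g_0=\iota_\CC-\ip{\TT0}{\cdot}$ and $A_0=\TT+\partial g_0=F+N_\CC$. For $u=(I+A_0)^{-1}z_k$ we have $z_k-u-Fu\in N_\CC(u)$, and hence
\[
\|z_k-u\|^2\le\ip{Fu}{z_k-u}\le\ip{Fz_k}{z_k-u}\le2/k .
\]
By Lemma \ref{resid}, $A_0$ fails (PS). Take $f$ from Lemma \ref{perturb} and set $g=g_0+f$. Then $\TT+\partial g=A_0+\nabla f$ has a zero, and its resolvent has an orbit that does not converge in norm. Lemma \ref{transfer} applies to $(\TT,g)$.

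\emph{Necessity in} (d). If the property fails, there are $z_k\rightharpoonup p$ and $\xi\in\partial g(p)$ with $g(z_k)\to g(p)$ and $\inf\|z_k-p\|>0$. The function $h=g-\ip{\xi}{\cdot}$ is minimal at $p$, so
\[
\tfrac12\|z_k-\prox_hz_k\|^2\le h(z_k)-h(\prox_hz_k)\le h(z_k)-h(p)\to0 .
\]
Thus $\partial h$ fails (PS). Take $f$ from Lemma \ref{perturb}, put $\TT=\nabla f-\xi$, and apply Lemma \ref{transfer}. For $g=\iota_\CC$, the property says that weakly convergent sequences in $\CC$ converge in norm. This is equivalent to relative compactness of the bounded subsets of $\CC$.

(e) Necessity follows from Lemmas \ref{poly} and \ref{transfer}. The finite-dimensional case follows from (d). Let $\CC=p+V$, where $p\in\Delta$ and $V$ is a closed subspace, and let $M$ be the linear part of $\TT$. Then $\TT p\in V^\perp$, so $A(p+x)=Mx+V^\perp$ for $x\in V$. Hence $x\mapsto J(p+x)-p$ is an odd resolvent. Lemmas \ref{known}(b) and \ref{transfer} complete the proof.
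\end{proof}

Let $a>0$. We say that a method \emph{has order $a$} on a solvable problem if the distance from its $n$th iterate to its weak limit is $O(n^{-a})$, uniformly for starting points in bounded sets.

\begin{theorem}\label{rates}
Let Assumptions \ref{data} and \ref{par} hold.
\begin{enumerate}
\item[(a)] If $\Delta\ne\emptyset$, then Algorithm \ref{alg} has order $a$ if and only if the proximal point algorithm $\{J^nx\}$ has order $a$.
\item[(b)] Whether or not $\Delta$ is empty, let $v$ be the element of least norm in the closure of the range of $A$, and let $t_n$ be the times associated with the run by Lemma \ref{isadm}. Then $x_n/t_n\to-v$ in norm. Moreover, $\frac1n\sum_{i<n}\|w_i-y_i\|^2\to0$ if and only if $v=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a bounded set of starting points. By \eqref{III}, all the sequences below are uniformly bounded. We write $D$ for constants that may depend on this set, on the problem, on the parameters and on $a$.

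Suppose that the proximal point algorithm has order $a$, and let $m,\dots,n-1$ be regular indices. In \eqref{II} we have $\ell+1\ge(n-m)/K$. Together with \eqref{fejer}, this gives
\[
\Phi_n\le2\dist(J^\ell q_m,\Delta)^2+C\sum_{j=m}^{n-1}r_j^2\le D(n-m)^{-2a}+C(\Phi_m-\Phi_n).
\]
Hence $\Phi_n\le\frac C{1+C}\Phi_m+D(n-m)^{-2a}$. By Lemma \ref{hole}, $\Phi$ is at most $Dj^{-2a}$ after any $j$ consecutive regular indices. The first $n$ indices contain such a block with $j\ge(n-K)/(K+1)$. Using \eqref{stab} twice, we obtain $\|x_n-\bar q\|^2\le C\Phi_n\le Dn^{-2a}$.

Conversely, suppose that the algorithm has order $a$. Let $p_j=J^jx$ and $\psi_j=\dist(p_j,\Delta)^2$. Given $i<j$, start the algorithm at rest at $p_i$, and let $n$ be the last index with $t_n<j-i$. Then $n+1\ge(j-i)/K$ and $k:=\lfloor t_n\rfloor\le j-i-1$. By Lemma \ref{isadm}, by \eqref{I}, and by \eqref{fejer} for the orbit, $\|x_n-p_{i+k}\|^2\le C(\psi_i-\psi_j)$. Therefore
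\[
\psi_j\le\psi_{i+k}\le D(j-i)^{-2a}+C(\psi_i-\psi_j).
\]
Lemma \ref{hole} and \eqref{stab} finish the argument as before.

(b) By Lemma \ref{known}(c), $J^kq_0/k\to-v$. The same lemma shows that the right side of \eqref{I} is $O(n)$, and is $o(n)$ if $v=0$. Lemma \ref{isadm} now gives $x_n/t_n\to-v$ and the ``if'' part. If $v\ne0$, then every regular $n$ satisfies $2\|w_n-y_n\|\ge\lambda_n\|v_n\|\ge\min\{\lambda_0,\mu/\beta\}\|v\|$, which gives the ``only if'' part.
\end{proof}

\begin{remark}\label{boundary}
Theorem \ref{main}(a) remains true if $\rho=\rho_*$. In that case $\eta=0$, and $\alpha>0$ because $\rho<2$. Relations \eqref{srec}--\eqref{tau} and \eqref{basic} are still valid, and give, for $p\in\Delta$ and large $n$,
\[
\|q_{n+1}-p\|^2+\|\zeta_{n+1}\|^2+\|\zeta_{n+1}-\zeta_n\|^2\le\|q_n-p\|^2+\|\zeta_n\|^2 .
\]
Thus $\{s_n\}$ is bounded and $\zeta_{n+1}-\zeta_n\to0$. The sums $\zeta_n+\dots+\zeta_{n+N-1}$ telescope, so their norms have a bound $D$ independent of $n$ and $N$. Hence $N\limsup\|\zeta_n\|\le D$ for every $N$, and $\zeta_n\to0$. By \eqref{srec}, \eqref{qrec} and \eqref{tau}, the vectors $u_n$, $v_n$, $q_n-y_n$ and $x_n-q_n$ tend to zero. Lemmas \ref{resid} and \ref{known}(a),(e) give weak convergence.
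\end{remark}

\section{Examples}\label{exs}

\begin{example}
Let $\HH=\ell^2$ and $g=\|\cdot\|_1$. Coordinatewise convergence and convergence of the $\ell^1$ norms imply convergence in $\ell^1$, so $g$ has the Kadec--Klee property. The algorithm is therefore strongly convergent for every solvable problem with this $g$ and a monotone Lipschitz $\TT$. By Theorem \ref{main}(d), there is no such guarantee when $g$ is the indicator function of the $\ell^1$ ball, the $\ell^2$ ball or the nonnegative cone.
\end{example}

\begin{example}
Let $\HH=\ell^2$ with its standard basis $\{e_k\}_{k\ge0}$, let $\TT=-S$ with $S$ given by \eqref{jacobi}, and let $\CC=\{x:\ip{e_0}{x}\ge0\}$. This problem satisfies all the assumptions on the data made in \cite{N}. By the proof of Lemma \ref{poly} and by Lemma \ref{transfer}, for every choice of parameters in Assumptions \ref{par} some run converges weakly but not in norm.

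The same is true of the methods of Korpelevich and Tseng with any constant stepsize in $(0,1/\|S\|)$. They satisfy \eqref{reg} with $q_n=x_n$ and $b_n=0$ \cite[Sections 6 and 7]{Svaiter}, and the proof of Lemma \ref{transfer} uses nothing else about the method.

If $\CC$ is replaced by $\HH$ or by its boundary hyperplane, Theorem \ref{main}(e) gives norm convergence. Yet (PS) fails in both cases, because $Se_k\to0$. So the perturbation cannot be omitted from the last assertion of Theorem \ref{main}(b).
\end{example}

\begin{example}\label{rot}
We show that convergence fails when $\rho>\rho_*$. Let $\HH=\mathbb R^2$, identified with $\mathbb C$, and let $g=0$, $\TT x=\mathrm ix$ and $\lambda_0=\lambda\le\mu$. Then $\lambda_n=\lambda$ and $u_n=\mathrm i\lambda w_n/(1+\mathrm i\lambda)$. By \eqref{srec},
\[
s_{n+1}=(1-\chi)\big((1+\alpha)s_n-\alpha s_{n-1}\big),\qquad\chi=\frac{\mathrm i\rho\lambda}{1+\mathrm i\lambda}.
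\]
At $\chi=0$ the characteristic equation has the simple root $1$. For small $\lambda$ this root becomes
\[
z=1-\frac\chi{1-\alpha}-\frac{\alpha^2\chi^2}{(1-\alpha)^3}+O(\lambda^3),\qquad
|z|^2=1+\frac{2\rho}{1-\alpha}\Big(\frac\rho{\rho_*}-1\Big)\lambda^2+O(\lambda^3).
\]
Hence $|z|>1$ for small $\lambda$. The starting points $w_{-1}=w_{-2}=0$, $x_{-1}=1$, $x_0=z$ give $s_n=(1-\delta)z^{n+1}$, and $|x_n|\to\infty$. With Remark \ref{boundary}, this shows that weak convergence holds for all solvable problems and all $\lambda_0$ exactly when $\rho\le\rho_*$.

Take $\alpha=0.5$, $\delta=0.7$, $\theta=0.95$ and $\gamma=1.9$. Then $\rho=0.5415>0.5=\rho_*$. These values satisfy \cite[Assumptions 3.2]{N} with the auxiliary parameter $\sigma=1.1$ used there, since the two lower bounds for $\delta$ are about $0.677$ and $0.438$. The discrepancy arises in the proof of \cite[Lemma 3.7]{N}, where a term $2\alpha\delta$ is added when the quadratic inequality for $\delta$ is rearranged.
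\end{example}

\section{Conclusion}

We have found the conditions on the operator, on the convex function and on a polyhedral constraint under which the weak convergence of the proximal and contraction method is always strong. Neither these conditions nor the polynomial orders of convergence depend on the inertial, correction and relaxation parameters, as long as $\rho<\rho_*$. We have not settled whether the same holds on the boundary $\rho=\rho_*$. It also remains to determine which nonpolyhedral sets guarantee norm convergence for all affine monotone operators.

\end{document}
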